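# Nonogram: A Sharp Phase Transition for Line Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonogram is a puzzle in which a binary picture must be recovered from the run lengths of its rows and columns. It is usually played by line solving, in which each deduction uses a single row or column. We determine when this method succeeds on a random $N\times N$ board whose cells are filled independently with probability $\rho\ge N^{-1/2}$. We prove that (1) there is a sharp threshold at $1-\rho=(\ln N/N)^{1/3}$, across which line solving passes, with high probability, from finding fewer than $N$ cells to finding all $N^2$, and (2) at every fixed density $0<\rho<1$ it finds no cell at all, with high probability. The transition is caused by the border, where one unusually long run can start a chain of deductions that solves the entire board.

**Keywords:** Nonogram · Combinatorial Puzzles · Phase Transition · Constraint Propagation

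## 1 Introduction

A Nonogram is played on a grid in which every row and column, or *line*, has a *description* listing the lengths of its runs of filled cells. Players normally look at one line at a time. For example, a run of length four in a line of six cells must cover the two middle cells. These cells then help with the lines that cross them. This process is called *line solving*, and the puzzles it completes are called *simple* [3, 4].

Deciding whether a Nonogram has a solution is NP-complete [11]. Foote and Krizanc [6] proposed inference, the question of whether some cell has the same value in every solution, as a better model of play. On random boards of size up to $25\times25$, they observed that the proportion of inferable filled cells rises quickly to almost one at densities between 0.39 and 0.42. They offered this transition as an explanation of why a hard puzzle is playable. Their inferences, however, are made by a SAT solver. A later user study [8] found little agreement between SAT solver effort and human difficulty, and its participants emphasized starting footholds and chains of propagation. We therefore ask at what density the random boards of [6] can be solved one line at a time.

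Batenburg and Kosters [3, 4] studied the difficulty of random and small puzzles experimentally. The closest theorems we know of concern one line in isolation. Mullen [10], and then Berend and Zucker [5], bounded the probability that a random description determines at least one cell of its line. We know of no earlier threshold theorem for line solving on a whole board.

We show that the critical density is $1-(1+o(1))(\ln N/N)^{1/3}$. To see where this value comes from, let $q$ be the density of empty cells. The runs of a line can slide by about $q^2N$ cells, and only a run longer than this gives an opening move. A run is that long with probability about $e^{-q^3N}$. Near the threshold, an opening move in the middle of the board leads nowhere. An opening move in one of the top $1/q$ rows is different, because it reveals much of the first run of many columns. These rows contain about $N$ runs, so such moves appear when $q^3N\approx\ln N$.

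Our division of the proof into a rare starting event and subsequent growth comes from bootstrap percolation [1, 9], and has also been used for jigsaw percolation [7]. The overlap and edge deductions that start the process are standard among players.

In Section 2, line solving is defined and the main theorem is stated. In Section 3, the process is shown to stall below the critical density. Sections 4 and 5 show that a long run near the border solves a corner, and that a solved corner solves the board. Section 6 completes the proof and draws a consequence for CNF encodings.

## 2 Line Solving

Boards are generated as in [6]. Each cell of an $N\times N$ grid is filled independently with probability $\rho$, and the player receives the descriptions. We view a line as a string $x\in\{0,1\}^N$, with 1 for filled, and call an empty cell a *hole*. A *rival* of $x$ is a string of length $N$ with the same description, possibly $x$ itself. Line solving proceeds as follows:

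1. Start with no cell known.
2. Choose a line and an unknown cell of it that has the same value in all rivals agreeing with the known cells. This cell becomes known.
3. Repeat until no such choice exists.

Further knowledge never invalidates a deduction, so the outcome does not depend on the order. The cells known at the end are *determined*, and a rival *survives* if it agrees with them. A cell is determined whenever all surviving rivals of its row, or of its column, agree on it.

We write *whp* for "with probability tending to one as $N\to\infty$".

**Theorem 1.** *Let $\rho=\rho(N)\ge N^{-1/2}$ and $q=1-\rho$.*

*(a) If $q^3N\le\ln N-(\ln N)^{2/3}$, then whp every cell is determined.*

*(b) If $q^3N\ge\ln N+2\ln\ln N$, then whp fewer than $N$ cells are determined, and none of them is a hole.*

*(c) If $q^3N\ge\frac53\ln N+\ln\ln N$, then whp no cell is determined.*

Throughout, $N$ is large and

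$$m=1/q,\quad \gamma=q^3N,\quad L=\lceil\ln N\rceil,\quad \ell=\lceil 3mL\rceil,\quad \lambda=(\ln N)^{3/5},\quad D=\lceil\lambda m\rceil .$$

By passing to subsequences, we may treat different ranges of $q$ separately. A probability is *negligible* if it is $N^{-\omega(1)}$. Union bounds over polynomially many negligible events are taken without comment. Distances on the board are in the maximum norm, and the *ends* of a line are the positions $0$ and $N+1$.

A hole is *spare* if it is the first cell of its line or follows another hole. The *offset* of a run is the number of spare holes before it. The rivals of a nonempty line correspond exactly to the nondecreasing sequences of offsets in $[0,s]$. Here the *slack* $s$ is the number of adjacent pairs of holes, plus the number of holes in positions $1$ and $N$. The *displacement* $\delta_t$ of run $t$ in a rival is its offset in the rival minus its offset in $x$.

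Whp all lines have the following properties:

- **(F1)** The line contains a filled cell, and every run is shorter than $\ell$.
- **(F2)** Its slack satisfies $|s-q^2N|\le L(q\sqrt N+L)$.
- **(F3)** For every $n$, its first $n$ cells contain at most $2q^2n+L^2$ spare holes.

Indeed, (F1) fails with probability at most $2Ne^{-\sqrt N}+2N^2e^{-3L}$. For (F2) and (F3), split the adjacent pairs by parity into two independent families and apply Chernoff bounds.

By considering the first occurrence, we also have

$$\Pr(\text{a given interval of } n \text{ cells contains } g \text{ consecutive filled cells})\le(1+qn)\rho^g. \tag{1}$$

## 3 Line Solving Stalls Below the Critical Density

We first show that a few scattered filled cells are of almost no use to a line.

**Lemma 1.** *Let $x$ have slack $s$ with $100L\le s\le N/2$. Suppose that its runs are shorter than $\ell$, and that it does not have $L$ consecutive runs of length at most two. Let $Q$ be a set of at most $L$ positions, at distance more than $s+2\ell$ from each other and from both ends, and let $j\notin Q$.*

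1. *Some rival fills $Q\cup\{j\}$.*
2. *Some rival fills $Q$ and leaves $j$ empty, unless $j$ is within distance $L$ of a run of $x$ longer than $s-2L$.*

*Proof.* Let $y^o$ be the rival with all offsets equal to $o$. We repair it so that it fills $Q$. Take the points $\pi\in Q$ to the right of $j$ in increasing order. If $\pi$ is currently a hole, then it is a one-cell gap between two runs, since it is far from the ends and from earlier repairs. Move the run before $\pi$, and all later runs, one cell to the right. This fills $\pi$ and does not disturb the points already treated. Treat the points to the left of $j$ symmetrically.

The repair is possible if $Q$ has at most $o$ points to the left of $j$ and at most $s-o$ to the right. If $j$ is a hole of $y^o$, it remains one, because runs only move away from it. If $j-1,j,j+1$ are filled in $y^o$, then $j$ remains filled, because its run moves by at most one cell.

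The second statement follows unless $y^o$ fills $j$ for every $o\in[L,s-L]$. In that case a single run covers $j$ at all these offsets. This run is longer than $s-2L$, and its offset in $x$ is within $L$ of one of them.

For the first statement, if $j\le s/2$ take $o=j-1$. The first run then covers $j$ and is not moved by the repair. The case $j>N-s/2$ is symmetric. Otherwise, as $o$ ranges over $[L,s-L]$, the position $j-o$ takes at least $4L$ consecutive values in $[1,N-s]$. By the assumption on short runs, three consecutive ones are filled in $y^0$. Hence some such $y^o$ fills $j-1,j,j+1$. ∎

*Proof of Theorem 1(b) and (c).* Suppose first that $\gamma>4\ln N$. By (F1) and (F2), every line has slack at least $0.9\gamma m>\ell$, which exceeds all its run lengths. Every cell is then filled in some $y^o$ and empty in another, so no move is possible.

Now let $\ln N+2\ln\ln N\le\gamma\le4\ln N$. Then $m=N^{1/3-o(1)}$ and $e^{-\gamma}=O(1/(NL^2))$. Every slack is $(\gamma+o(1))m$, so $s+2\ell\le11mL$. The probability that some line has $L$ consecutive runs of length at most two is at most $2N^2(2q)^{L-1}=o(1)$.

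Call a run *long* if its length is at least $(\gamma-1)m$. A line has $O(Nqe^{-\gamma})$ long runs in expectation. A long run starts in a given interval of length $O(mL)$ with probability $O(Le^{-\gamma})$. For a line $x$, let $P(x)$ be the set of its cells $c$ such that a long run of the crossing line through $c$ starts within distance $2\ell$ of $c$. We have three estimates.

1. The expected number of long runs in lines within $11mL$ of a parallel border is $O(mL\cdot Nqe^{-\gamma})=O(1/L)$.
2. The expected number of pairs of long runs in distinct parallel lines, starting within $20mL$ of each other, is $O(N^2qe^{-\gamma}\cdot mL\cdot Le^{-\gamma})=O(1/L^2)$.
3. The size of $P(x)$ is a sum of independent indicators with total mean $O(1/L)$, so it exceeds $L$ with negligible probability.

Thus whp, for every line $x$, Lemma 1 applies to every $Q\subseteq P(x)$.

We claim that each cell that becomes known is filled, and is within distance $L$ of a long run of the line used to deduce it. Suppose this has held so far, and that $x$ is now used to deduce cell $j$. Let $Q$ consist of the known cells of $x$ that were deduced from crossing lines. They are filled, and $Q\subseteq P(x)$. All other known cells of $x$ are consequences of its description and $Q$. Hence every rival that fills $Q$ agrees with all known cells of $x$, and Lemma 1 proves the claim for $j$.

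The expected number of long runs is $O(N^2qe^{-\gamma})$, and each accounts for at most $\ell+2L$ determined cells. The product is $O(N/L)$, so Markov's inequality gives (b). Under the hypothesis of (c), the expected number of long runs is $O(N^{5/3}L^{1/3}e^{-\gamma})=o(1)$. ∎

## 4 A Long Run Near the Border Solves a Corner

We use the following *edge rule*. If cells $1,\dots,i$ of a line are filled and some cell $i_0\le i$ is determined, then cell $i$ is determined. Indeed, the first run has length at least $i$, so in a surviving rival no other run can cover $i_0$. The first run therefore covers $i_0$, and hence also $i$.

Our main tool shows that a window containing many determined cells eliminates the rivals that are shifted to the right. For a window $J=(a,a']$, call a rival *late* if each of its runs that meets $[a,a']$ has positive displacement.

**Lemma 2.** *Let $x$ be a random line. Let $\xi_j\in\{0,1\}$, for $j\in J$, be independent of each other and of $x$, with $\Pr(x_j\xi_j=0)\le u$. Say that a rival $y$ respects $\xi$ if $y_j=1$ whenever $x_j\xi_j=1$. The probability that some late rival respects $\xi$, and has at least $h$ holes and at most $\kappa$ spare holes in $J$, is at most*

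$$3N\min\{2^h,(h+1)^\kappa\}\,u^h .$$

*Proof.* Specify $y_a$, the number of filled cells of $y$ in $[1,a]$, and which of its first $h$ holes in $J$ are spare. There are at most $3N\min\{2^h,(h+1)^\kappa\}$ choices.

For a fixed choice, we reconstruct $y$ from position $a$ up to its $h$-th hole in $J$. If $y_j=0$, the specified data give $y_{j+1}$. Suppose instead that position $j$ is the $f$-th filled cell of $y$. Since $y$ is late, the $f$-th filled cell of $x$ is at some position $j'<j$, and $y_{j+1}=x_{j'+1}$. If there is no such $j'$, we abandon the reconstruction.

In either case $y_{j+1}$ is a function of $x_1,\dots,x_j$. Reveal the pairs $(x_j,\xi_j)$ from left to right. Each reconstructed hole then has $x_j\xi_j=0$ with conditional probability at most $u$, so all $h$ do with probability at most $u^h$. ∎

**Lemma 3.** *Suppose that $x$ has slack $s$ and at most $\kappa$ spare holes in its first $a'+s$ cells. Let $y$ be a rival that is not late for $(a,a']$. Then $|\delta_t|\le\kappa$ for every run of $x$ that starts by position $a$, and $y$ has at most $\kappa$ spare holes before position $a$.*

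*Proof.* Some run $T$ of $y$ meets $[a,a']$ and has $\delta_T\le0$. In $x$, this run starts by $a'+s$, so its offset is at most $\kappa$ in both strings. The same bound holds for all earlier runs. Finally, run $T$ ends at or after $a$ in both strings. ∎

**Theorem 2.** *If $q\ge N^{-0.85}$ and $\gamma\le\ln N-(\ln N)^{2/3}$, then whp all filled cells among the first $D$ cells of column 1 are determined.*

*Proof.* Column 1 has positive slack with probability at most $Nq^2+2q$, which settles the case $q\le N^{-0.6}$. We may therefore assume $N^{0.3}\le m\le N^{0.6}$. Put

$$\bar s=\lceil q^2N+N^{0.2}\rceil,\quad d=\lceil me^{-\lambda}\rceil,\quad n_0=\lfloor Ne^{-\lambda}\rfloor,\quad \sigma=\lceil6q^2n_0+L^2\rceil .$$

Then $q\bar s=\gamma+o(1)$, $\bar s\le mL$ and $q\sigma=O(Le^{-\lambda})$. By (F2), all slacks are at most $\bar s$. By (F3), every line has at most $\sigma$ spare holes in its first $3n_0$ cells.

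We proceed in four steps. Their exceptional events are bounded separately and then united. In particular, we never condition on the success of an earlier step or on (F1)–(F3).

*Step 1: an opening move near the top.* Cut $(n_0,2n_0]$ into intervals of length $\bar s+D+\sigma\le2mL$, discarding any remainder. For such an interval $I$ and a row $i_0\le d$, call $(i_0,I)$ a *seed* if row $i_0$ is filled throughout $I$.

These events are independent. There are at least $Ne^{-2\lambda}/(3L)$ of them, each with probability at least $e^{-\gamma-\lambda-1}$. Their expected number $\mu$ therefore tends to infinity, and whp there are at least $\mu/2$ seeds.

Let $J$ be $I$ without its first $\bar s$ and last $\sigma$ cells, so that $|J|=D$. In every rival, the run of a seed has displacement in $[-\sigma,\bar s]$. Hence the cells of row $i_0$ in $J$ are determined.

*Step 2: a long stretch near the top.* Call rows $d+1,\dots,d+L$ *helpers*. Condition on a fixed pair $(i_0,I)$ being a seed. For a helper $i$ and $j\in J$, let $\xi_j=1$ if column $j$ has no hole above row $i$. Lemma 2 applies with $u=(d+L)q\le2e^{-\lambda}$.

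Let $h=\lceil\sqrt L\rceil$. The helper *fails* if either of the following occurs:

- It has $\lfloor D/h\rfloor$ consecutive filled cells, all within distance $\bar s$ of $J$.
- It has a late rival that respects $\xi$ and has at least $h$ holes in $J$.

By (1) and Lemma 2, the probability of failure is at most

$$O(L)\exp(-L^{1/10}/2)+3N(4e^{-\lambda})^h=o(1/L).$$

The expected number of seeds with a failing helper is thus $o(\mu)$. By Markov's inequality, whp some seed has no failing helper.

For this seed, consider a surviving rival of a helper. It has at least $h$ holes in $J$, as otherwise it would have $\lfloor D/h\rfloor$ consecutive filled cells there. It respects $\xi$, by the edge rule in the columns of $J$. It is therefore not late. By Lemma 3, every run of a helper that starts by $n_0$ is displaced by at most $\sigma$.

For $j\in(\sigma,n_0]$, the probability that every helper has a hole within distance $\sigma$ of position $j$ is at most $((2\sigma+1)q)^L$, which is negligible. Thus each such column has a determined filled cell in some helper. The edge rule gives, whp:

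$(*)$ *If $i>d+L$, $\sigma<j\le n_0$, and column $j$ is filled in rows $1,\dots,i$, then cell $(i,j)$ is determined.*

*Step 3: the first cells of deeper rows.* Fix a row $i\in(D,2D]$, and again let $\xi_j=1$ if column $j$ has no hole above it. Now Lemma 2 applies with $u=1-e^{-3\lambda}$. By $(*)$, surviving rivals respect $\xi$ in every window contained in $(\sigma,n_0]$. Put

$$n_1=\lceil m\bar sN^{0.01}\rceil,\qquad n_2=\lceil mN^{0.03}\rceil .$$

We have $\max\{\sigma,\bar s\}\le n_2$, $3n_2\le n_1$ and $2n_1\le n_0$.

First use the window $(n_1,2n_1]$. Every rival has at least $h=\lfloor n_1/\ell\rfloor\ge\bar sN^{0.009}$ holes there, of which at most $\bar s$ are spare. The bound of Lemma 2 is at most $3N^{\bar s+1}\exp(-he^{-3\lambda})$, which is negligible. So no surviving rival is late. By Lemma 3 and (F3), every surviving rival has at most $6q^2n_1+L^2\le N^{0.02}$ spare holes before $n_1$.

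Next use the window $(n_2,2n_2]$, with $h=\lfloor n_2/\ell\rfloor\ge N^{0.029}$ and $\kappa=N^{0.02}$. The bound of Lemma 2 is again negligible, so no surviving rival is late for this window either. Apply Lemma 3 with $\kappa=0$. Whp, every row $i\in(D,2D]$ that has no spare hole in its first $3n_2$ cells has its first cell determined.

*Step 4: the first column.* Let $x$ be column 1 and let $J=(D,2D]$. Set $\xi_i=1$ if row $i$ has no two adjacent holes in columns $2,\dots,3n_2$. These variables are independent of each other and of $x$. By Step 3, surviving rivals respect $\xi$.

Apply Lemma 2 with $u=q+3n_2q^2\le N^{-0.26}$ and $h=5$. Whp no late rival with at least five holes in $J$ survives. By (1), whp the first $2D+\bar s$ cells of $x$ do not contain $\lfloor D/5\rfloor$ consecutive filled cells, so every rival has at least five holes in $J$. Whp those cells also contain no spare hole. Lemma 3 with $\kappa=0$ completes the proof. ∎

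## 5 A Solved Corner Solves the Board

The next theorem holds in a range of densities extending well past the threshold.

**Theorem 3.** *Let $N^{-0.85}\le q\le N^{-0.26}$. Suppose that line solving starts with the filled cells among the first $D$ cells of column 1 already known. Then whp it determines every cell.*

In this section, "determined" and "survives" refer to this process. We first show that every run is located up to a small error, and then remove the error. Put

$$b=L^2,\quad r=2L^2,\quad k=br,\quad w=L^5,\quad \Lambda=\lceil mL^4\rceil,\quad \varepsilon=e^{-\lambda/2}.$$

For every constant $C$ we have $L^C\varepsilon\to0$ and $L^Cq=o(\varepsilon)$. We use the following terms.

- A hole is *crowded* if another hole of the board is within distance $2w$.
- An end of a line is *firm* if the nearest hole of that line is not crowded, and its distance from the end is in $(2w,D/2]$. Otherwise the end is *loose*.
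- A cell is *safe* in a line if no hole or loose end of that line is within distance $w$.
- A cell of a line is *supported* if it is safe in the crossing line. Supported cells are filled.
- A hole at position $z\in(w,N-w]$ of a line is an *anchor* of that line if all other cells of the line within distance $w$ are supported.
- A line is *outer* if its index is not in $(w,N-w]$. A cell is *outer* if it lies on an outer line, and *inner* otherwise.

**Lemma 4.** *In the range of Theorem 3, whp the following hold.*

1. *Every $a\times a'$ rectangle contains $O(L+(a+w)(a'+w)w^2q^2)$ crowded holes.*
2. *No line has $b$ consecutive unsupported cells.*
3. *Every interval of at most $mL^{30}$ cells of a line contains fewer than $r$ holes that are not anchors.*
4. *In an outer line, every hole within $mL^{30}$ of an end is an anchor.*

*Proof.* For (1), enlarge the rectangle by $2w$ on each side. In the enlarged rectangle, take a maximal family of disjoint pairs of holes at distance at most $2w$. Every crowded hole of the original rectangle is paired or is within $2w$ of a paired hole. At most four unpaired holes are within $2w$ of any given hole. Thus a family of $t$ pairs accounts for at most $10t$ crowded holes. The probability that $t$ disjoint pairs exist is at most $\nu^t/t!$, where $\nu=O((a+w)(a'+w)w^2q^2)$. For $t\ge\max\{e^2\nu,5L\}$ this is at most $N^{-5}$, and there are at most $N^4$ rectangles.

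For the remaining statements, consider row $i$; columns are symmetric. If its cell in column $j$ is unsupported, then one of the following occurs:

- Column $j$ has a hole within $w$ of row $i$, or a hole within $2w$ of one of its ends, or no hole within $D/2$ of one of its ends.
- Column $j$ has a crowded hole within $D/2$ of one of its ends.

The first alternative has probability $O(\varepsilon)$, independently for different columns. By (1), the second occurs for $O(L)$ of any $b$ consecutive columns. The probability that the first occurs for at least half of them is at most $2^bO(\varepsilon)^{b/2}$, which is negligible. This proves (2).

For $j\in(w,N-w]$, let $E_j$ be the event that $(i,j)$ is a hole but not an anchor of its row. Given this hole, the second alternative holds for any specified other column with probability $O(wq+Dw^2q^2)=o(\varepsilon)$. Hence $\Pr(E_j)=O(wq\varepsilon)$.

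The event $E_j$ depends only on the columns within $3w$ of $j$. In an interval of length $mL^{30}$, the probability that $L$ such events occur at mutual distances above $6w$ is therefore at most $O(L^{30}w\varepsilon)^L$, which is negligible. It is also negligibly likely that $12w+1$ consecutive cells contain more than $L$ holes. Allowing for the positions within $w$ of the ends, the interval has at most $L^2+2L<r$ holes that are not anchors. This proves (3).

Finally, there are $4w$ outer lines, so the expected number of holes violating (4) is $O(w(L^{30}w\varepsilon+wq))=o(1)$. ∎

Assume from now on that (F1) and Lemma 4 hold. By (F1) and (3), any $r$ consecutive holes of a line include an anchor, and so do any $\Lambda$ consecutive cells. Moreover, the hole nearest to a firm end is an anchor. For an outer line this follows from (4). For any other line it follows because the hole is not crowded.

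**Lemma 5.** *Suppose that all supported cells among the first $n$ cells of a line $x$ are determined.*

1. *A cell $j$ that is safe in $x$ is determined if $w<j\le n+1$, or if $j\le w$ and $n\ge D$.*
2. *If $n=N$, then every surviving rival has $|\delta_t|\le k$ for all $t$, and both runs next to any anchor have displacement zero.*

*Proof.* Let $y$ survive, and let $T$ be the number of its runs that start by position $n+1$. All holes of $x$, and all holes of $y$ in $[1,n]$, are at unsupported positions. So for $t\le T$, the gap before run $t$ is shorter than $b$ in both strings. With $\delta_0=0$, this gives $|\delta_t-\delta_{t-1}|<b$.

Suppose that $t<T$, that $|\delta_t|\le k$, and that run $t$ is followed in $x$ by an anchor $z$. Then $z+\delta_t\le n$ is a hole of $y$ within distance $w$ of $z$. The only unsupported position there is $z$, so $\delta_t=0$. If also $z<n$, then cell $z+1$ is determined and filled, so $\delta_{t+1}=0$. Any $r$ consecutive gaps include an anchor, and induction now gives $|\delta_t|\le br=k$ for all $t\le T$. This proves (2).

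For (1), let $j$ be safe with $w<j\le n+1$, and suppose that $y_j=0$. Fewer than $b$ holes of $y$ immediately precede $j$. Thus some run $t\le T$ of $y$ ends at most $b$ cells before $j$. In $x$, the position after run $t$ is within $k+b<w$ of $j$. Since $j$ is safe, this position is not a hole. It is therefore the right end, which must be firm. The last hole $z$ is then an anchor between runs $t-1$ and $t$, and $z+1<j$. By the preceding paragraph $\delta_t=0$, so $y_j=1$, a contradiction.

If $j\le w$ is safe, then the left end is firm. The first run is $[1,z-1]$, where $z\in(2w,D/2]$ is an anchor. For $n\ge D$ we have $|\delta_1|<b$, and $z+\delta_1\le n$ is a hole of $y$. As before $\delta_1=0$, so $y_j=1$. ∎

*Proof of Theorem 3.* The proof has three steps.

*Step 1: all safe cells are determined.* We first sweep the top $D$ rows from left to right. Suppose that in these rows, every cell to the left of column $j$ that is safe in its row or column is determined. Consider a cell $(i,j)$ with $i\le D$ that is safe in its row. If $j>w$, it is determined by Lemma 5 with $n=j-1$. If $j\le w$, the row has a firm left end and so begins with $2w$ filled cells. Cell $(i,1)$ is then known by hypothesis, and the edge rule applies. Lemma 5 for column $j$, with $n=D$, now determines those of its top $D$ cells that are safe in the column. This completes the first sweep.

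Next we sweep the whole board from top to bottom. In row $i$, the cells that are safe in their columns are determined by the first sweep if $i\le w$, and by Lemma 5 with $n=i-1$ otherwise. Lemma 5 with $n=N$ then determines the cells that are safe in row $i$.

It follows that Lemma 5(2) applies to every line. In particular, all anchors are determined.

*Step 2: the undetermined cells form small components.* Let $U$ be the set of undetermined cells. We record two properties.

First, every inner cell of $U$ has two holes within distance $w$, counting itself. If it is filled, it is unsafe in both its row and its column. If it is a hole, it is not an anchor of its row, so there is another hole within distance $w$.

Second, a cell of $U$ in a given line is within distance $k$ of an end, or of a hole of that line that is not an anchor. This is immediate for a hole. A filled cell must be uncovered by displacing its run, and Lemma 5(2) applies.

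By the second property and Lemma 4(3), a square of side $3mL^{20}$ contains $O(wrk)\le L^{12}$ outer cells of $U$. By the first property and Lemma 4(1), it contains at most $L^{61}$ cells of $U$ in total.

Link two cells of $U$ if they lie in a common line with no anchor of that line between them. Linked cells are at distance at most $\Lambda$. We claim that whp any two cells of a connected component are within distance $mL^{20}$.

Suppose that a path of links travels farther than this from its first cell. It crosses more than $L^{12}$ disjoint square annuli of width $20\Lambda$ within distance $mL^{20}$ of that cell. One of them contains no outer cell of $U$. Hence there is a path of inner cells whose endpoints are at least $18\Lambda$ apart.

Let $v_1$ be its first cell. Given $v_t$, let $v_{t+1}$ be the successor of the last cell of the path within distance $2w$ of $v_t$. This produces cells $v_1,\dots,v_9$ at mutual distances above $2w$. Each $v_{t+1}$ is within $2\Lambda$ of $v_t$, and within $2w$ of its row or column. Each has two holes within distance $w$, and these eighteen holes are distinct. The probability that the board contains any such configuration is at most

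$$N^2\cdot O(w\Lambda)^8\cdot O(w^2q)^{18}=N^2q^{10}L^{O(1)}=o(1).$$

This proves the claim. In particular, each component has at most $L^{61}$ cells.

*Step 3: there are no small components.* Let $W$ be a component, and let $x$ be a line that meets $W$ at a cell $v$. Some surviving rival differs from $x$ at $v$. Between the anchors or ends on either side of $v$, the two strings contain the same runs. All their differences in this stretch belong to $W$. Thus $W$ contains both a hole and a filled cell of $x$.

If $v$ is the first cell of $W$ in $x$, the two strings agree throughout the part of this stretch before $v$. The cell preceding $v$, if there is one, must then be a hole. Otherwise it would be the same cell of the same run in both strings, and they would agree at $v$. Similarly, the last cell of $W$ in $x$ is followed by a hole or an end.

Suppose that $W$ meets $a$ rows and $c$ columns, and put $n=a+c\ge4$. All the holes just found lie among the at most $9ac\le L^{123}$ cells within distance one of an intersection of these rows and columns. There are three cases.

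1. *$W$ avoids the first and last rows and columns of the board.* Each of its rows supplies three holes: one in $W$, one before its first cell of $W$, and one after its last. Its top row contains at least two cells of $W$, each with a hole above it. Its bottom row similarly supplies two more holes. This gives $3a+4$ distinct holes, and counting by columns gives $3c+4$. There are therefore at least $3n/2+4$. A union bound over the rows, columns and holes bounds the probability of this case by
$$\sum_{n\ge4}n\,N^2(mL^{21})^{n-2}(qL^{123})^{3n/2+4}=N^2q^8L^{O(1)}=o(1).$$

2. *$W$ meets exactly one of those four lines, say column 1.* The same counts now give $2a+4$ and $3c+2$ holes. Averaging with weights $3/5$ and $2/5$ shows that there are at least $6n/5+3$. One column is prescribed, so the probability of this case is at most
$$\sum_{n\ge4}4n\,N(mL^{21})^{n-2}(qL^{123})^{6n/5+3}=O(Nq^5)=o(1).$$

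3. *$W$ meets at least two of them.* By Step 2 they cannot be opposite. Hence $W$ contains a hole of the first or last row within $mL^{30}$ of an end. This hole is an anchor by Lemma 4(4), so it is determined, a contradiction.

Thus whp $U$ is empty. ∎

## 6 Phase Transition

*Proof of Theorem 1(a).* For $q\ge N^{-0.85}$, combine Theorems 2 and 3. Now let $q<N^{-0.85}$. Given a hole at a specified position other than $1$ or $N$, its line has positive slack with probability at most $\eta=Nq^2+4q$. The expected number of holes whose row and column both have positive slack is at most

$$N^2q\eta^2+4Nq\eta+4q=o(1).$$

So whp every hole lies in a line with only one rival, and is determined. All rivals of a line have the same number of holes, so every other cell is then determined too. ∎

Theorems 1 and 3 together show that, just below the critical density, the player lacks only a place to start. For example, at $q=N^{-0.3}$ line solving whp determines nothing. After $N^{0.3+o(1)}$ cells at the top of the first column are revealed, it whp determines everything.

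The results also apply to Boolean encodings that are assembled line by line, as in the automaton approach of [6].

**Corollary 1.** *Encode a board as a conjunction of CNF formulas, one for each line. Suppose that each formula uses only the cell variables of its line and its own auxiliary variables, and that its satisfying assignments restrict to exactly the rivals of the line. Then Theorem 1(b) and (c) hold, under the same hypotheses, for the cells assigned by unit propagation without assumptions.*

*Proof.* By induction, a literal derived from a clause of a line's formula is a logical consequence of that formula and the cell values already derived in the line. Hence every cell assigned by unit propagation is determined by line solving. ∎

Theorem 1(a) likewise applies to any encoding in which unit propagation makes every single-line deduction. Encodings of automaton constraints with this property are known [2].

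## 7 Conclusion

We have shown that line solving on random Nonograms has a sharp transition at $1-\rho=(1+o(1))(\ln N/N)^{1/3}$. At the fixed densities near 0.4 identified in [6], a sufficiently large board whp allows no single-line deduction at all. Any inference at those densities must therefore combine several lines.

Our results are asymptotic, and they do not locate the transition for unrestricted inference. They also leave open the exact position of the line solving transition between $q^3N=\ln N-(\ln N)^{2/3}$ and $q^3N=\ln N+2\ln\ln N$.

## References

1. Aizenman, M., Lebowitz, J.L.: Metastability effects in bootstrap percolation. Journal of Physics A 21, 3801–3813 (1988)
2. Bacchus, F.: GAC via unit propagation. In: Principles and Practice of Constraint Programming (CP 2007), LNCS 4741, pp. 133–147. Springer (2007)
3. Batenburg, K.J., Kosters, W.A.: Solving Nonograms by combining relaxations. Pattern Recognition 42, 1672–1683 (2009)
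4. Batenburg, K.J., Kosters, W.A.: On the difficulty of Nonograms. ICGA Journal 35(4), 195–205 (2012)
5. Berend, D., Zucker, S.: The asymptotics of useless hint sequences in Nonograms. Journal of Integer Sequences 21, Article 18.4.2 (2018)
6. Foote, A., Krizanc, D.: Nonogram: Complexity of inference and phase transition behavior. arXiv:2507.07283 (2025)
7. Gravner, J., Sivakoff, D.: Nucleation scaling in jigsaw percolation. arXiv:1310.2194 (2013)
8. He, C., Ju, Y., Calver, J., Gao, A.: Evaluating SAT solver metrics as predictors of human-perceived Nonogram difficulty. arXiv:2608.23300 (2026)
9. Holroyd, A.E.: Sharp metastability threshold for two-dimensional bootstrap percolation. Probability Theory and Related Fields 125, 195–224 (2003)
10. Mullen, R.: On determining paint by numbers puzzles with nonunique solutions. Journal of Integer Sequences 12 (2009)
11. Ueda, N., Nagao, T.: NP-completeness results for NONOGRAM via parsimonious reductions. Technical Report TR96-0008, Tokyo Institute of Technology (1996)
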